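# A SHORT PROOF OF STRONG CONVERGENCE FOR AN INERTIAL SUBGRADIENT EXTRAGRADIENT METHOD FOR BILEVEL EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Jolaoso, Aremu and Oyewole for their self-adaptive inertial subgradient extragradient method in real Hilbert spaces, with misprints in its statement corrected. The upper level bifunction is strongly monotone with a Lipschitz diagonal subdifferential, and the lower level bifunction is pseudomonotone with respect to its nonempty solution set and Lipschitz-like. The usual convexity and semicontinuity conditions are imposed. The proof uses one recursion and one weak compactness argument. It needs no preliminary bound on the iterates and no distinction between monotone and nonmonotone error sequences. It also shows that the upper bound on the steepest descent parameter can be dropped.

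*Key words and phrases.* Bilevel equilibrium problem, subgradient extragradient method, self-adaptive stepsize, strong convergence.

*Mathematics Subject Classification:* 65K15, 47J25, 90C33.

## 1. Introduction

In a bilevel problem, the solutions of one problem form the feasible set of another. We consider the case in which both are equilibrium problems in the sense of Blum and Oettli [4].

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $f,g:H\times H\to\mathbb R$ vanish on the diagonal. The solution set of the lower level problem is
$$S=Sol(g,C)=\{x\in C:\ g(x,y)\ge0\ \ \forall y\in C\}.$$
The Bilevel Equilibrium Problem (BEP) asks for
$$p\in S\quad\text{such that}\quad f(p,q)\ge0\quad\forall q\in S.\tag{1.1}$$

**Definition 1.1.** We say that

(i) $f$ is *$\beta$-strongly monotone*, where $\beta>0$, if $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in H$;

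(ii) $g$ is *Lipschitz-like* if, for some $L_1,L_2>0$,
$$g(x,z)-g(x,y)-g(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2\quad\forall x,y,z\in H.$$

Early work on the BEP includes that of Chadli, Chbani and Riahi [6] and the proximal method of Moudafi [12]. Yuying, Dinh, Kim and Plubtieng [19] obtained strong convergence by following an extragradient step for $g$ with a hybrid steepest descent step for $f$, of the kind introduced by Yamada [16]. Their stepsizes require either the constants $L_1,L_2$ or a line search. Jolaoso, Aremu and Oyewole [8] used a self-adaptive stepsize instead, added inertia, and solved the second subproblem over a half-space, as in [5, 7]. Their main result, [8, Theorem 3.8], is the theorem reproved here.

After the standard extragradient inequality, the proof in [8] has four stages:

- A contraction estimate shows that the iterates are bounded.
- This bound is used to derive a recursion for $\|x_n-p\|^2$.
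- A second recursion controls the extragradient residuals.
- Two cases are treated, according to whether $\|x_n-p\|$ eventually decreases. The second case uses Maingé's lemma [11].

There are known ways to shorten the end of such an argument. One can invoke the sequence lemma of Saejung and Yotkaew [14], or work in a general framework for quasinonexpansive mappings such as [1]. The case analysis is then inside the cited result. Barros, Guigues, Behling and Santos [2, Lemma 3.1] prove a related sequence lemma by a level-crossing argument and apply it to Halpern iterations in $\mathbb R^n$, after bounding the iterates.

Closest to our argument is a device from the literature on split feasibility problems. Once the iterates are known to be bounded, the residual is divided by the vanishing parameter and kept in the error term of Xu's lemma [15]. We recall this device from work of F. Wang, H.-K. Xu, Y. Yao and their coauthors, for example [18], and have not traced its first appearance.

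Our simplification is to keep part of the *strong monotonicity term* in the error term as well. The error term is then automatically negative whenever the extragradient point is far from $p$. As a result, the single inequality (3.8) gives boundedness, vanishing residuals and the final contradiction, on the only subsequence where they are needed. The four stages above are replaced by the proof of Theorem 3.5, and the only fact about real sequences that we need is the elementary Lemma 2.2. The supporting lemmas are standard, and we prove them so that the whole argument is visible.

Section 2 contains two elementary lemmas. Section 3 states the algorithm and proves its convergence. Section 4 shows by an example that a sign in the printed stepsize rule of [8] has to be corrected.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The subdifferential of $g(x,\cdot)$ at $y$ is denoted by $\partial_2g(x,y)$, and likewise for $f$. The normal cone to $C$ at $y\in C$ is
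$$N_C(y)=\{u\in H:\langle u,x-y\rangle\le0\ \ \forall x\in C\}.$$
For a nonempty closed convex set $D$, the projection $P_D$ is nonexpansive, and $z=P_Dx$ exactly when $z\in D$ and $\langle x-z,q-z\rangle\le0$ for all $q\in D$. See [3] for these and other textbook facts of convex analysis.

**Lemma 2.1** (three-point inequality). *Let $\varphi:H\to\mathbb R$ be convex and let $w\in H$. If $z$ minimizes $\varphi+\frac12\|\cdot-w\|^2$ over a convex set $D$, then*
$$2\varphi(z)+\|z-w\|^2+\|q-z\|^2\le2\varphi(q)+\|q-w\|^2\quad\forall q\in D.$$

*Proof.* Put $h=2\varphi+\|\cdot-w\|^2$. For $t\in(0,1)$,
$$h(z)\le h((1-t)z+tq)\le(1-t)h(z)+th(q)-t(1-t)\|q-z\|^2.$$
Subtract $(1-t)h(z)$, divide by $t$ and let $t\downarrow0$. □

**Lemma 2.2** (see [15]). *Let $s_n\ge0$. Suppose that, for all large $n$, we have $\gamma_n\in[0,1]$ and*
$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_nc_n.$$
*If $\sum\gamma_n=\infty$ and $\limsup c_n\le0$, then $s_n\to0$.*

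*Proof.* Given $\eta>0$, we have $s_{n+1}-\eta\le(1-\gamma_n)(s_n-\eta)$ from some large index $m$ on. Since $\prod_{n\ge m}(1-\gamma_n)=0$, it follows that $\limsup s_n\le\eta$. □

## 3. Main results

We assume throughout that $S\neq\emptyset$, and we keep the labels of [8] for the other hypotheses.

**Assumption 1.**

- (A1) $f$ is $\beta$-strongly monotone.
- (A2) For each $x\in H$, the function $f(x,\cdot)$ is convex, weakly lower semicontinuous and subdifferentiable on $H$.
- (A4) For some $k>0$ and all $x,y\in H$, the Hausdorff distance between $\partial_2f(x,x)$ and $\partial_2f(y,y)$ is at most $k\|x-y\|$.

Condition (A3) of [8], the weak upper semicontinuity of $f(\cdot,y)$, will not be needed.

**Assumption 2.**

- (B1) $g(x,q)\le0$ for all $x\in C$ and $q\in S$.
- (B2) For each $x\in H$, the function $g(x,\cdot)$ is convex, weakly lower semicontinuous and subdifferentiable on $H$.
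- (B3) For each $y\in H$, the function $g(\cdot,y)$ is weakly upper semicontinuous.
- (B4) $g$ is Lipschitz-like.

**Algorithm 3.1** ([8, Algorithm 3.2]).

**Initialization.** Take $x_0,x_1\in H$, $\lambda_1,\mu>0$ and $\sigma,\theta\in(0,1)$. Take $\alpha_n,\varepsilon_n\in(0,1)$ and $\delta_n\in[0,1)$ with
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\varepsilon_n/\alpha_n\to0,\qquad\limsup\delta_n<1.$$
For $n=1,2,\dots$, perform the following steps.

**Step 1.** Choose $\theta_n\in[0,\theta]$ with $\theta_n\max\{\|x_n-x_{n-1}\|,\|x_n-x_{n-1}\|^2\}\le\varepsilon_n$, and put
$$w_n=x_n+\theta_n(x_n-x_{n-1}).$$

**Step 2.** Compute
$$y_n=\operatorname*{argmin}_{y\in C}\Big\{\lambda_ng(w_n,y)+\tfrac12\|y-w_n\|^2\Big\}.$$
Choose $\xi_n\in\partial_2g(w_n,y_n)$ with $w_n-\lambda_n\xi_n-y_n\in N_C(y_n)$, and put
$$T_n=\{x\in H:\langle w_n-\lambda_n\xi_n-y_n,x-y_n\rangle\le0\},$$
$$z_n=\operatorname*{argmin}_{y\in T_n}\Big\{\lambda_ng(y_n,y)+\tfrac12\|y-w_n\|^2\Big\}.$$

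**Step 3.** Choose $\rho_n\in\partial_2f(z_n,z_n)$ and put
$$x_{n+1}=\delta_nw_n+(1-\delta_n)z_n-\alpha_n\mu\rho_n.$$
Writing
$$R_n=\|w_n-y_n\|^2+\|y_n-z_n\|^2,\qquad\Delta_n=g(w_n,z_n)-g(w_n,y_n)-g(y_n,z_n),$$
update the stepsize by
$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \sigma R_n/(2\Delta_n)\},&\Delta_n>0,\\ \lambda_n,&\text{otherwise.}\end{cases}\tag{3.1}$$

By (B2), both objectives in Step 2 are continuous and strongly convex. Their minimizers therefore exist and are unique, and the optimality condition for $y_n$ provides $\xi_n$.

**Remark 3.2.** In [8] it is also required that $\mu<2\beta/k^2$, that $0<\delta_n\le1-\alpha_n$, and that $\{\delta_n\}$ converges. Every choice of parameters allowed there is thus allowed here. We start the iteration at $n=1$, and we have corrected four misprints, each time adopting the form used in the proofs of [8]:

- (B1) is printed with $Sol(f,C)$ in place of $Sol(g,C)$, and the roles of $f$ and $g$ are similarly exchanged in [8, (1.3)].
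- The objective defining $z_n$ is printed with $\|w_n-y_n\|^2$ in place of $\|w_n-y\|^2$.
- The set $T_n$ is printed with $x_n$ in place of $w_n$.
- The term $g(w_n,y_n)$ in $\Delta_n$ is printed with a plus sign; see Example 4.1.

The first lemma identifies the limit. It combines three classical arguments: the single-valuedness of lower semicontinuous monotone maps (cf. [9]), Minty's lemma, and the contraction argument for variational inequalities (cf. [10]).

**Lemma 3.3.** *Each set $\partial_2f(x,x)$ consists of one point $Fx$. The map $F$ is $k$-Lipschitz and satisfies $\langle Fx-Fy,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in H$. Problem (1.1) has exactly one solution $p$, and*
$$\langle Fp,q-p\rangle\ge0\quad\forall q\in S.\tag{3.2}$$

*Proof.* For $u\in\partial_2f(x,x)$ and $u'\in\partial_2f(y,y)$, the subgradient inequalities and (A1) give
$$\langle u-u',x-y\rangle\ge-f(x,y)-f(y,x)\ge\beta\|x-y\|^2.$$
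Now let $u$ and $u+h$ both lie in $\partial_2f(x,x)$. By (A4), there are $u_t\in\partial_2f(x+th,x+th)$ with $u_t\to u$ as $t\downarrow0$. The inequality above gives $\langle u_t-u-h,h\rangle\ge0$, and in the limit $h=0$. So $F$ is single-valued, and it is $k$-Lipschitz by (A4).

Next,
$$S=\{q\in C:\ g(x,q)\le0\ \ \forall x\in C\}.$$
One inclusion is (B1). For the other, let $q$ belong to the right side, let $y\in C$, and put $q_t=(1-t)q+ty$ for $t\in(0,1)$. Then
$$0=g(q_t,q_t)\le(1-t)g(q_t,q)+tg(q_t,y)\le tg(q_t,y),$$
and (B3) gives $g(q,y)\ge0$. Hence $S$ is closed and convex by (B2).

For small $s>0$, the map $P_S(I-sF)$ is a contraction, with constant at most $(1-2s\beta+s^2k^2)^{1/2}$. Its fixed point $p$ lies in $S$ and satisfies (3.2). It solves (1.1) because $f(p,q)\ge\langle Fp,q-p\rangle$. Any solution $p'$ satisfies $0\le f(p,p')+f(p',p)\le-\beta\|p-p'\|^2$, so $p'=p$. □

From now on, $p$ is this solution and
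$$d_n=\|w_n-p\|^2-\|z_n-p\|^2.$$
The next lemma rests on the usual extragradient estimate (cf. [7, 13, 17]). We keep the test point arbitrary in $C$, so that the same estimate also identifies weak limits.

**Lemma 3.4.** *We have $d_n\ge0$ for all large $n$. If $d_n\to0$ and $z_n\rightharpoonup z$ along a subsequence, then $z\in S$.*

*Proof.* By (B4), $\Delta_n\le LR_n$ with $L=\max\{L_1,L_2\}$. The nonincreasing sequence $\{\lambda_n\}$ is therefore bounded below by $\min\{\lambda_1,\sigma/(2L)\}>0$, and so $\lambda_n/\lambda_{n+1}\to1$. Also $2\lambda_{n+1}\Delta_n\le\sigma R_n$ by (3.1). With $\kappa=(1-\sigma)/2$, we get
$$2\lambda_n\Delta_n\le(1-\kappa)R_n\quad\text{for all large }n.\tag{3.3}$$

The choice of $\xi_n$ gives $C\subseteq T_n$. The objective defining $y_n$ has the subgradient $\lambda_n\xi_n+y_n-w_n$ at $y_n$, so $y_n$ minimizes it over all of $T_n$. For $q\in C$, two applications of Lemma 2.1 with $D=T_n$ yield
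$$\begin{aligned}
2\lambda_ng(w_n,y_n)+\|y_n-w_n\|^2+\|z_n-y_n\|^2&\le2\lambda_ng(w_n,z_n)+\|z_n-w_n\|^2,\\
2\lambda_ng(y_n,z_n)+\|z_n-w_n\|^2+\|q-z_n\|^2&\le2\lambda_ng(y_n,q)+\|q-w_n\|^2.
\end{aligned}$$
Adding these and using (3.3), we obtain, for all large $n$,
$$\kappa R_n\le\|w_n-q\|^2-\|z_n-q\|^2+2\lambda_ng(y_n,q)\quad\forall q\in C.\tag{3.4}$$
Taking $q=p$ and using (B1) gives $d_n\ge\kappa R_n\ge0$.

Along a subsequence as in the statement, we thus have $R_n\to0$. Hence $y_n\rightharpoonup z$, which gives $z\in C$. Moreover, $w_n-z_n\to0$ and $z_n$ is bounded along this subsequence, so $\|w_n-q\|^2-\|z_n-q\|^2\to0$ for each $q\in C$. Since $\inf\lambda_n>0$, (B3) and (3.4) give $g(z,q)\ge\limsup g(y_n,q)\ge0$ along the subsequence. Thus $z\in S$. □

**Theorem 3.5.** *Suppose that Assumptions 1 and 2 hold and that $S\ne\emptyset$. Then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to the unique solution $p$ of the BEP (1.1).*

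*Proof.* Put
$$a_n=\mu\alpha_n,\qquad t_n=\frac{a_n}{1-\delta_n},\qquad r_n=\|z_n-p\|.$$
Then $0<t_n\to0$ and $x_{n+1}=\delta_nw_n+(1-\delta_n)(z_n-t_nFz_n)$. By the convexity of $\|\cdot\|^2$ and the identity $\|w_n-p\|^2=r_n^2+d_n$,
$$\begin{aligned}
\|x_{n+1}-p\|^2&\le\delta_n\|w_n-p\|^2+(1-\delta_n)\|z_n-p-t_nFz_n\|^2\\
&=(1-\beta a_n)\|w_n-p\|^2+a_nb_n,
\end{aligned}\tag{3.5}$$
where
$$b_n=\beta r_n^2-2\langle Fz_n,z_n-p\rangle+t_n\|Fz_n\|^2-(t_n^{-1}-\beta)d_n.$$
Lemma 3.3 gives
$$\langle Fz_n,z_n-p\rangle\ge\langle Fp,z_n-p\rangle+\beta r_n^2,\qquad\|Fz_n\|^2\le2\|Fp\|^2+2k^2r_n^2.$$
Therefore
$$b_n+(\beta-2k^2t_n)r_n^2+(t_n^{-1}-\beta)d_n\le2\langle Fp,p-z_n\rangle+2t_n\|Fp\|^2.\tag{3.6}$$

We claim that
$$\limsup_{n\to\infty}b_n\le0.\tag{3.7}$$
Otherwise, there is $\eta>0$ such that $b_n\ge2\eta$ along a subsequence. Since $t_n\to0$ and eventually $d_n\ge0$, (3.6) shows that, for all large $n$ in this subsequence,
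$$\eta+\frac\beta2r_n^2+\frac{d_n}{2t_n}\le2\langle Fp,p-z_n\rangle\le2\|Fp\|\,r_n.\tag{3.8}$$
All three terms on the left are nonnegative. The second gives $r_n\le4\|Fp\|/\beta$, so $z_n\rightharpoonup z$ along a further subsequence. The third then gives $d_n\le4t_n\|Fp\|r_n\to0$, so $z\in S$ by Lemma 3.4. The first gives $\eta\le2\langle Fp,p-z\rangle$, which contradicts (3.2). This proves (3.7).

Finally, put $s_n=\|x_n-p\|^2$. Since $\|w_n-x_n\|\le\varepsilon_n<1$,
$$\|w_n-p\|^2\le(\sqrt{s_n}+\varepsilon_n)^2\le(1+\varepsilon_n)s_n+2\varepsilon_n.$$
For large $n$ we have $\beta a_n\le1$ and $\varepsilon_n\le\beta a_n/2$, so (3.5) yields
$$s_{n+1}\le\Big(1-\frac{\beta a_n}2\Big)s_n+a_n\Big(b_n+\frac{2\varepsilon_n}{a_n}\Big).$$
By (3.7) and $\varepsilon_n/a_n\to0$, Lemma 2.2 applies with $\gamma_n=\beta a_n/2$. Hence $s_n\to0$. □

## 4. An example

The following exact computation shows that the sign correction in Remark 3.2 is necessary.

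**Example 4.1.** Let $H=C=\mathbb R$ and $f(x,y)=g(x,y)=x(y-x)$. All the hypotheses of [8] hold, with $\beta=k=1$, $L_1=L_2=\frac12$ and $S=\{0\}$. Take
$$\theta_n=0,\quad\mu=1,\quad\delta_n=\tfrac12,\quad\alpha_n=\tfrac1{n+2},\quad\varepsilon_n=\alpha_n^2,\quad\lambda_1=\tfrac65,\quad x_1\ne0.$$
Then $w_n=x_n$, $T_n=\mathbb R$, $y_n=(1-\lambda_n)x_n$ and $z_n=(1-\lambda_n+\lambda_n^2)x_n$. With the printed plus sign, the quantity tested in the stepsize rule would be
$$g(w_n,z_n)+g(w_n,y_n)-g(y_n,z_n)=\lambda_n(\lambda_n^2-2)x_n^2.$$
This is nonpositive when $\lambda_n=6/5$, so the stepsize would never change. We would get
$$x_{n+1}=\Big(\frac{28}{25}-\frac{31}{25}\alpha_n\Big)x_n.$$
These factors are positive and tend to $28/25$, so $|x_n|\to\infty$. With the rule (3.1), Theorem 3.5 gives $x_n\to0$.

## 5. Conclusion

We have proved [8, Theorem 3.8], read with the corrections in Remark 3.2, from the extragradient estimate and one recursion. Keeping both the scaled residual and a strong monotonicity term in the error of that recursion removes the preliminary boundedness proof, the second recursion and the case analysis. The same proof shows that condition (A3), the bounds $\mu<2\beta/k^2$ and $\delta_n\le1-\alpha_n$, and the convergence of $\{\delta_n\}$ are unnecessary, provided that $\delta_n\in[0,1)$ and $\limsup\delta_n<1$.
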